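# Random Sampling in the Inertial Self-Adaptive Method for Split Feasibility and Fixed-Point Problems: Exact Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Xu, Yao and Jiang proved strong convergence of an inertial self-adaptive viscosity method for one split feasibility problem and one quasi-nonexpansive mapping. We extend their theorem to a consistent, possibly uncountable, measurable family of such problems in separable Hilbert spaces, with one member drawn independently at each step. The mappings satisfy a demiclosedness condition in probability. No error bound and no moment condition on the linear operators is needed. Under their conditions on the weights, and with step parameters bounded away from zero in a range that may exceed $(0,4)$, the iterates converge to the viscosity solution in mean square. We then characterize the viscosity weights $\alpha_n$ that guarantee almost sure strong convergence for all such problems and all permitted values of the other parameters. The criterion in finite dimension differs from the criterion in infinite dimension. For nonincreasing weights, both reduce to $\alpha_n\log n\to0$.

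**Keywords:** split feasibility problem; quasi-nonexpansive mapping; inertial method; viscosity approximation; random sampling; almost sure convergence

**MSC:** 47H09; 47H10; 47J25; 62L20

## 1. Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. One seeks a point of
$$\mathrm{SFP}(C,Q)=\{q\in C: Aq\in Q\}.$$
Byrne's CQ algorithm [2] is the gradient projection method for
$$f(q)=\tfrac12\|(I-P_Q)Aq\|^2,\qquad \nabla f(q)=A^*(I-P_Q)Aq. \tag{1}$$
Its step size depends on $\|A\|$. López et al. [3] removed this dependence with the step $\rho_nf/\|\nabla f\|^2$.

Qin and Wang [4] combined the CQ algorithm with Moudafi's viscosity method [5] to find a solution that is also fixed by a nonexpansive mapping $S$. Kraikaew and Saejung [6] relaxed their conditions. In 2022, Wang, Xu, Yao and Jiang [7] treated a quasi-nonexpansive $S$, with $I-S$ demiclosed at zero, by the iteration
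$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta_n)(w_n-\tau_n\nabla f(w_n))+\delta_nSw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n.\end{cases}\tag{2}$$
Here $g$ is a contraction, $\mu\ge0$, $\rho_n\in(0,4)$, and
$$\mu_n=\min\Big\{\mu,\frac{\epsilon_n}{\|q_n-q_{n-1}\|}\Big\},\qquad \tau_n=\frac{\rho_nf(w_n)}{\|\nabla f(w_n)\|^2}, \tag{3}$$
with $\mu_n=\mu$ if $q_n=q_{n-1}$. Their conditions are:

- $(C_1)$ $\limsup_n\beta_n<1$;
- $(C_2)$ $\epsilon_n/\alpha_n\to0$;
- $(C_3)$ $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- $(C_4)$ $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$;
- $(C_5)$ $\alpha_n+\beta_n+\gamma_n=1$.

Their proof also uses $\liminf_n\rho_n(4-\rho_n)>0$ (see Remark 1). If $\Omega=\mathrm{Fix}(S)\cap\mathrm{SFP}(C,Q)$ is nonempty, they obtain strong convergence to the unique $x^*\in\Omega$ with
$$\langle g(x^*)-x^*,z-x^*\rangle\le0\qquad\text{for all }z\in\Omega. \tag{4}$$
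Berinde [8] extended this result to demicontractive mappings by averaging $S$, and asked for weaker conditions on the parameters. Deterministic sequences of quasi-nonexpansive mappings are treated in [9].

Every step of (2) uses all of the data. This is not possible when there is a continuum of constraints, or when the constraints arrive as a random stream. We therefore consider a family $(C_\xi,Q_\xi,A_\xi,S_\xi)$ indexed by a probability space and use one randomly drawn member per step.

Feasibility problems of this kind were studied by Butnariu and Flåm [10]. The random iterations in [11,12] approach some feasible point, rather than a prescribed one. Nedić [13] and Wang and Bertsekas [14] solve optimization problems and variational inequalities with sampled constraints. Their almost sure convergence theorems are finite-dimensional and assume a linear error bound and square-summable steps. Anchored or regularized iterations with random nonexpansive mappings appear in [15,16], and variance-reduced methods for hierarchical problems in [17].

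Assuming consistency, measurability and demiclosedness in probability (Definition 1), we prove the following.

1. The sampled iteration converges in mean square under $(C_1)$–$(C_5)$ and a step condition $(C_6)$. A family with one member gives the theorem of [7] with a wider step range.
2. Almost sure convergence requires more of $\{\alpha_n\}$. We give the necessary and sufficient condition for it to hold on all problems and for all permitted values of the other parameters: $(W_1)$ in finite dimension and $(W_2)$ in infinite dimension.
3. For nonincreasing weights, both conditions say that $\alpha_n\log n\to0$. In general, $(W_2)$ is strictly stronger than $(W_1)$ and strictly weaker than the classical condition
$$\sum_ne^{-c/\alpha_n}<\infty\qquad\text{for every }c>0 \tag{5}$$
of stochastic approximation [18].

To our knowledge, these characterizations are new. Three tools come from earlier work. Grouping steps by their total weight is standard in stochastic approximation [18]. Lemma 2 is a direct form of Cegielski's composition rule for relaxed cutters [19]. Turning a vector by many projections with little loss of norm is a familiar device in counterexamples such as [20].

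## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $d(x,D)$ for the distance from $x$ to $D$. A mapping $S:H_1\to H_1$ is *quasi-nonexpansive* if $\mathrm{Fix}(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H_1$ and $p\in\mathrm{Fix}(S)$. We call $I-S$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$.

**Lemma 1** (see [3,21])**.** *Let $x,y\in H_1$.*

1. $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.
2. $\langle x-P_Cx,P_Cx-p\rangle\ge0$ *for $p\in C$.*
3. *If $S$ is quasi-nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex, and $\langle x-Sx,x-p\rangle\ge\frac12\|x-Sx\|^2$ for $p\in\mathrm{Fix}(S)$.*
4. *The function $f$ is convex and continuous, $\|\nabla f(x)\|^2\le2\|A\|^2f(x)$, and $\langle\nabla f(x),x-p\rangle\ge2f(x)$ whenever $Ap\in Q$.*

All parameter sequences other than $\mu_n,\tau_n$ are deterministic, with $\alpha_n,\delta_n\in(0,1)$, $\beta_n,\gamma_n,\epsilon_n\ge0$ and $\rho_n>0$. If $\nabla f(w_n)=0$, we set $\tau_n=0$ and continue the iteration. Our step condition is

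- $(C_6)$ $\liminf_n\rho_n>0$ and $\limsup_n\big[(1-\delta_n)(\rho_n-4)-4\beta_n\big]<0$.

Under $(C_4)$, it holds whenever $\rho_n\in(0,4)$ and $\liminf_n\rho_n(4-\rho_n)>0$.

Put $\ell(x)=f(x)/\|\nabla f(x)\|$, with $\ell(x)=0$ if $\nabla f(x)=0$, and define the residual
$$r(x)=d(x,C)+\|x-Sx\|+\ell(x).$$
If $Ap\in Q$ for some $p$, then Lemma 1(4) gives
$$f(x)\le2\|A\|^2\ell(x)^2. \tag{6}$$
Finally, put $\theta_n=\gamma_n/(1-\alpha_n)$ and $z_n=(1-\theta_n)w_n+\theta_ny_n$, so that
$$q_{n+1}=\alpha_ng(q_n)+(1-\alpha_n)z_n.$$

**Lemma 2.** *Assume $(C_1)$–$(C_6)$. There are $\sigma>0$, $n_0$ and numbers $\Lambda_n$, depending only on the parameter sequences, with the following property. For all data $C,Q,A,S$ with $S$ quasi-nonexpansive, all $w_n\in H_1$ and all $p\in\mathrm{Fix}(S)\cap\mathrm{SFP}(C,Q)$, we have $\|z_n-p\|\le\Lambda_n\|w_n-p\|$ and*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\sigma\big(\|z_n-w_n\|^2+r(w_n)^2\big),\qquad n\ge n_0. \tag{7}$$

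**Proof.** We omit the index $n$. Set
$$d_1=(1-\delta)\tau\nabla f(w),\quad d_2=\delta(w-Sw),\quad s=w-y,\quad \lambda_1=\tfrac12(1-\delta)\rho,\quad\lambda_2=2\delta.$$
Then $y=P_C(w-d_1-d_2)$ and $z=w-\theta s$. Moreover, $\|d_1\|=2\lambda_1\ell(w)$ and $\|d_2\|=\frac12\lambda_2\|w-Sw\|$. Lemma 1(3,4) gives
$$\langle d_i,w-p\rangle\ge\|d_i\|^2/\lambda_i,\qquad i=1,2.$$
Hence $\|d_i\|\le\lambda_i\|w-p\|$, and we may take $\Lambda=1+\lambda_1+\lambda_2$.

By Lemma 1(2), $\langle s-d_1-d_2,w-p\rangle\ge\langle s-d_1-d_2,s\rangle$. Adding the three inequalities and completing squares, we get
$$2\langle s,w-p\rangle-\theta\|s\|^2\ge\sum_{i=1}^2\frac2{\lambda_i}\Big\|d_i-\frac{\lambda_i}2s\Big\|^2+\Big(2-\theta-\frac{\lambda_1+\lambda_2}2\Big)\|s\|^2. \tag{8}$$
The left side, multiplied by $\theta$, equals $\|w-p\|^2-\|z-p\|^2$. Since $1-\theta\ge\beta$,
$$2-\theta-\frac{\lambda_1+\lambda_2}2\ge\frac14\big[4\beta-(1-\delta)(\rho-4)\big].$$
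For large $n$, this coefficient and the numbers $\theta,\lambda_1,\lambda_2$ are bounded below by a positive constant. In particular, $\lambda_1,\lambda_2<4$. So the right side of (8) dominates a fixed positive multiple of $\|s\|^2+\|d_1\|^2+\|d_2\|^2$. Since $d(w,C)\le\|s\|$ and $\|z-w\|\le\|s\|$, inequality (7) follows. $\square$

We now describe the sampled problem. The functions $f_\xi,\ell_\xi,r_\xi$ are those associated with the member $\xi$.

**Definition 1.** An *admissible problem* consists of separable spaces $H_1,H_2$, a probability space $(\Xi,\pi)$, a $\kappa$-contraction $g:H_1\to H_1$, and data $(C_\xi,Q_\xi,A_\xi,S_\xi)_{\xi\in\Xi}$ satisfying the following.

- $(A_1)$ The sets $C_\xi\subset H_1$ and $Q_\xi\subset H_2$ are nonempty, closed and convex, $A_\xi:H_1\to H_2$ is bounded and linear, and $S_\xi$ is quasi-nonexpansive. The expressions $P_{C_\xi}x$, $P_{Q_\xi}y$, $A_\xi x$, $A_\xi^*y$ and $S_\xi x$ are jointly measurable in $\xi$ and the vector variable.
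- $(A_2)$ (*Demiclosedness in probability.*) If $x_k\rightharpoonup x$ and $\|x_k-S_\xi x_k\|\to0$ in $\pi$-probability, then $S_\xi x=x$ for almost every $\xi$.
- $(A_3)$ With $\Omega_\xi=\mathrm{Fix}(S_\xi)\cap C_\xi\cap A_\xi^{-1}(Q_\xi)$, the set
$$\Omega=\{x\in H_1:x\in\Omega_\xi\text{ for almost every }\xi\}$$
is nonempty.

Condition $(A_2)$ holds if every $I-S_\xi$ is demiclosed at zero, because convergence in probability gives almost everywhere convergence along a subsequence.

The set $\Omega$ is closed and convex, so (4) has the unique solution $x^*=P_\Omega g(x^*)$. Using a countable dense subset of $\Omega$, we may discard a null set and assume that $\Omega\subset\Omega_\xi$ for all $\xi$. Put
$$v=g(x^*)-x^*,\qquad\phi(x)=\langle v,x-x^*\rangle.$$
By (4), $\phi\le0$ on $\Omega$. Therefore $\phi(x)\le\|v\|\,d(x,\Omega)$ for every $x$.

**Lemma 3.** *Consider an admissible problem. Let $\psi=\phi$, or let $\dim H_1<\infty$ and $\psi=d(\cdot,\Omega)$. For all $R,\eta>0$ there is $c\in(0,1)$ such that*
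$$\|w-x^*\|\le R,\quad\psi(w)\ge\eta\quad\Longrightarrow\quad\pi\{\xi:r_\xi(w)\ge c\}\ge c.$$

**Proof.** Otherwise there is a bounded sequence $\{x_k\}$ with $\psi(x_k)\ge\eta$ and $r_\xi(x_k)\to0$ in probability. Pass to a subsequence with $x_k\rightharpoonup x$ and $r_\xi(x_k)\to0$ almost everywhere.

By $(A_2)$, $S_\xi x=x$ almost everywhere. By (6) and the weak lower semicontinuity of $d(\cdot,C_\xi)$ and $f_\xi$, we also have $x\in C_\xi$ and $A_\xi x\in Q_\xi$ almost everywhere. Thus $x\in\Omega$ and $\psi(x)\le0$. In both cases $\psi(x_k)\to\psi(x)$, which is a contradiction. $\square$

We turn to the conditions on the weights. Assume $(C_3)$. For $E\subset\mathbb N$, call $\alpha(E)=\sum_{n\in E}\alpha_n$ the *mass* of $E$. An *interval* is a set of consecutive integers. Divide $\mathbb N$ into the *blocks*
$$B_j=\{n:\ j\le\alpha_1+\dots+\alpha_{n-1}<j+1\},\qquad j=0,1,\dots$$
These are nonempty finite intervals with $\alpha(B_j)<2$ and $\alpha(B_j)\to1$. Put $\bar\alpha_j=\max_{n\in B_j}\alpha_n$.

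**Definition 2.** For $L\in\mathbb N$, let $m_j(L)$ be the largest mass of an interval in $B_j$ with at most $L$ elements. Let $m_j^*(L)$ be the largest mass of a union of at most $L$ such intervals. For $h>0$, put
$$N_j(h)=\min\{L:m_j(L)\ge h\},\qquad L_j(h)=\min\{L:m_j^*(L)\ge h\},$$
where $\min\emptyset=\infty$. The two conditions are:

- $(W_1)$ $\sum_je^{-N_j(h)}<\infty$ for every $h>0$;
- $(W_2)$ $\sum_je^{-L_j(h)^2}<\infty$ for every $h>0$.

Both $N_j(h)$ and $L_j(h)^2$ are at least $h/\bar\alpha_j$, so they tend to infinity with $j$. For $h\le\frac12$, they are finite for large $j$.

**Lemma 4.** *Assume $(C_3)$.*

1. *Multiplying the exponent in $(W_1)$ or $(W_2)$ by a fixed positive constant gives an equivalent condition.*
2. *We have $\alpha_n\log n\to0\ \Rightarrow\ (5)\ \Rightarrow\ (W_2)\ \Rightarrow\ (W_1)$.*
3. *If $\{\alpha_n\}$ is nonincreasing, these four conditions are equivalent.*

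**Proof.** (1) For $k\in\mathbb N$, splitting intervals gives $m_j(kL)\le km_j(L)$ and $m_j^*(kL)\le k^2m_j^*(L)$. Apply these with $L=N_j(h)-1$ and $L=L_j(h)-1$. For large $j$ we obtain
$$N_j(kh)\ge\tfrac k2N_j(h),\qquad L_j(k^2h)\ge\tfrac k2L_j(h),$$
and these inequalities also hold when the values are infinite. Since $h$ and $k$ are arbitrary, the claim follows.

(2) If $\alpha_n\log n\to0$, then $e^{-c/\alpha_n}\le n^{-2}$ for large $n$. The second implication follows from $L_j(h)^2\ge h/\bar\alpha_j$. For the third, $m_j(L^2)\le m_j^*(L)$ gives $N_j(h)\ge L_j(h)^2/4$ for large $j$, and part (1) applies.

(3) Assume $(W_1)$. Every weight in $B_j$ is at least $\bar\alpha_{j+1}$, so $N_j(h)\le1+h/\bar\alpha_{j+1}$ for $h\le\frac12$ and large $j$. Hence $\sum_je^{-h/\bar\alpha_j}<\infty$ for every $h>0$. Using $e^{-t}\le1/t$, we find
$$\sum_{n\in B_j}e^{-2h/\alpha_n}\le\sum_{n\in B_j}\frac{\alpha_n}he^{-h/\bar\alpha_j}\le\frac2he^{-h/\bar\alpha_j}.$$
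Thus (5) holds. Its terms are nonincreasing, so $ne^{-c/\alpha_n}$ is bounded. This gives $\limsup_n\alpha_n\log n\le c$ for every $c>0$. $\square$

## 3. Main Results

**Theorem 1.** *Consider an admissible problem and parameters satisfying $(C_1)$–$(C_6)$. Let $\xi_1,\xi_2,\dots$ be independent with law $\pi$. Choose $q_0,q_1\in H_1$ and define*
$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_{C_{\xi_n}}\big((1-\delta_n)(w_n-\tau_n\nabla f_{\xi_n}(w_n))+\delta_nS_{\xi_n}w_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n,\end{cases}\tag{9}$$
*where $\mu_n,\tau_n$ are given by (3) with $f=f_{\xi_n}$. Let $x^*$ be the solution of (4). Then:*

*(i) $\mathbb E\|q_n-x^*\|^2\to0$.*

*(ii) If $(W_2)$ holds, then $\|q_n-x^*\|\to0$ almost surely.*

*(iii) If $\dim H_1<\infty$ and $(W_1)$ holds, then $\|q_n-x^*\|\to0$ almost surely.*

**Proof.** Enlarge $n_0$ in Lemma 2 so that $\epsilon_n\le\alpha_n\le\frac12$ for $n\ge n_0$. We consider only blocks that lie beyond $n_0$ and have mass at least $\frac12$. The letter $M$ denotes deterministic constants that may change from line to line. They do not depend on $n$, $j$ or the thresholds $\eta,h$ used below.

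**Step 1. Estimates that hold on every sample path.** By (3), $\|w_n-q_n\|\le\epsilon_n$. The first assertion of Lemma 2 bounds $q_1,\dots,q_{n_0}$ by a deterministic constant. For $n\ge n_0$, inequality (7) gives
$$\|q_{n+1}-x^*\|\le\big(1-(1-\kappa)\alpha_n\big)\|q_n-x^*\|+\alpha_n(\|v\|+1).$$
Hence $q_n,w_n,z_n$ and $g(q_n)$ lie in a fixed ball about $x^*$, of radius $R$ say. In particular, $\|q_{n+1}-z_n\|\le M\alpha_n$.

Put
$$V_n=\|q_n-x^*\|^2,\qquad D_n=\sigma\big(\|z_n-w_n\|^2+r_{\xi_n}(w_n)^2\big),\qquad a=1-\kappa^2.$$
By Lemma 1(1), convexity of the squared norm and (7),
$$\begin{aligned}V_{n+1}&\le\|\alpha_n(g(q_n)-g(x^*))+(1-\alpha_n)(z_n-x^*)\|^2+2\alpha_n\phi(q_{n+1})\\&\le(1-a\alpha_n)V_n+M\epsilon_n-\tfrac12D_n+2\alpha_n\phi(q_{n+1}).\end{aligned}$$
Young's inequality gives
$$2\alpha_n\big(\phi(q_{n+1})-\phi(w_n)\big)\le2\alpha_n\|v\|\|z_n-w_n\|+M\alpha_n^2\le\tfrac14D_n+M\alpha_n^2.$$
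Consequently,
$$V_{n+1}\le(1-a\alpha_n)V_n-\tfrac14D_n+2\alpha_n\phi(w_n)+M(\alpha_n^2+\epsilon_n). \tag{10}$$
Summing over a block yields
$$\sum_{n\in B_j}D_n\le M. \tag{11}$$

**Step 2. Few indices in a block have $\psi(w_n)\ge\eta$.** Let $\psi$ be either function from Lemma 3. Fix $\eta>0$, and let $c$ be the corresponding constant. Define
$$I_n=\mathbf 1_{\{\psi(w_n)\ge\eta\}},\qquad Y_n=\mathbf 1_{\{r_{\xi_n}(w_n)\ge c\}},\qquad K_j(\eta)=\sum_{n\in B_j}I_n.$$
The point $w_n$ is measurable with respect to the $\sigma$-algebra $\mathcal F_{n-1}$ generated by $\xi_1,\dots,\xi_{n-1}$. On $\{I_n=1\}$, independence and Lemma 3 give
$$\mathbb E[e^{-Y_n}\mid\mathcal F_{n-1}]\le1-c(1-e^{-1})\le e^{-c/2}.$$
Thus $\mathbb E[\exp(\frac c2I_n-Y_n)\mid\mathcal F_{n-1}]\le1$ almost surely. Successive conditioning shows that
$$\mathbb E\exp\Big(\frac c2K_j(\eta)-\sum_{n\in B_j}Y_n\Big)\le1.$$
By (11), $\sum_{n\in B_j}Y_n\le M/(\sigma c^2)$. So there are $b_\eta,\Gamma_\eta>0$, independent of $j$, such that
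$$\mathbb E\exp\big(b_\eta K_j(\eta)\big)\le\Gamma_\eta. \tag{12}$$

**Step 3. Reduction to the mass of these indices.** Put
$$X_j(\eta)=\sum_{n\in B_j}\alpha_nI_n,\qquad U_j=V_{\min B_j},\qquad\chi_j=\max_{n\in B_j}\Big(\alpha_n+\frac{\epsilon_n}{\alpha_n}\Big).$$
Then $\chi_j\to0$. For either choice of $\psi$ we have $\phi(w_n)\le M(\eta+I_n)$. Iterating (10) through $B_j$ gives
$$\begin{aligned}U_{j+1}&\le e^{-a/2}U_j+M\big(\eta+X_j(\eta)+\chi_j\big),\\ \max_{n\in B_j}V_n&\le U_j+M\big(\eta+X_j(\eta)+\chi_j\big).\end{aligned}\tag{13}$$
If $X_j(\eta)\to0$ on a sample path, then $\limsup_nV_n\le M\eta$ on that path. If $\mathbb EX_j(\eta)\to0$, taking expectations in (13) gives $\limsup_n\mathbb EV_n\le M\eta$. We may let $\eta$ run through $1,\frac12,\frac13,\dots$. It therefore suffices to prove, for each fixed $\eta$, that $X_j(\eta)\to0$ in mean for (i), and almost surely for (ii) and (iii).

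**Step 4. Proof of (i).** Take $\psi=\phi$. By (12),
$$\mathbb EX_j(\eta)\le\bar\alpha_j\,\mathbb EK_j(\eta)\le\bar\alpha_j\Gamma_\eta/b_\eta\to0.$$

**Step 5. Proof of (ii).** Take $\psi=\phi$ again. We have $\|w_{n+1}-w_n\|\le\|z_n-w_n\|+M\alpha_n+\epsilon_{n+1}$. Hence (11) provides a constant $M_0$ with
$$\sum_{n,\,n+1\in B_j}|\phi(w_{n+1})-\phi(w_n)|^2\le M_0. \tag{14}$$
Fix $h\in(0,\frac12]$. For large $j$, put $L=L_j(h)-1\ge1$, so that $m_j^*(L)<h$. Cut $B_j$ into consecutive cells of $L$ elements, the last of which may be shorter.

Suppose that $K_j(\eta/2)\le L^2$. A cell containing an index with $\phi(w_n)\ge\eta$ is of one of three kinds.

- It is the last cell.
- It has $L$ elements, and $\phi(w_n)\ge\eta/2$ throughout. There are at most $L$ such cells.
- It contains an index with $\phi(w_n)<\eta/2$. By the Cauchy–Schwarz inequality, it contributes at least $\eta^2/(4L)$ to (14). There are at most $4M_0L/\eta^2$ such cells.

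So there are at most $kL$ of these cells, where $k=2+\lceil4M_0/\eta^2\rceil$. It follows that $X_j(\eta)\le km_j^*(L)<kh$. By (12) and Markov's inequality,
$$\mathbb P\{X_j(\eta)\ge kh\}\le\mathbb P\{K_j(\eta/2)>L^2\}\le\Gamma_{\eta/2}\exp\big(-\tfrac14b_{\eta/2}L_j(h)^2\big).$$
The right side is summable by $(W_2)$ and Lemma 4(1). The Borel–Cantelli lemma gives $\limsup_jX_j(\eta)\le kh$ almost surely. Since $k$ does not depend on $h$, we conclude that $X_j(\eta)\to0$ almost surely.

**Step 6. Proof of (iii).** Take $\psi=d(\cdot,\Omega)$. Inequality (7) holds for every $p\in\Omega$, so $\psi(z_n)\le\psi(w_n)$. Hence there is a constant $M_1$ with
$$\psi(w_n)\le\psi(w_i)+M_1\,\alpha(\{i,\dots,n\}),\qquad n_0\le i\le n. \tag{15}$$
Fix $h\in(0,\frac12]$ with $4M_1h\le\eta$, and let $j$ be so large that $\bar\alpha_j\le h$.

Suppose that $X_j(\eta)\ge h$, and let $n$ be the last index of $B_j$ with $I_n=1$. There is a largest $i\in B_j$ such that $\{i,\dots,n\}$ has mass at least $h$. This interval has at least $N_j(h)$ elements and mass at most $2h$. By (15), $\psi(w_l)\ge\eta/2$ at each of its indices $l$. Thus
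$$\mathbb P\{X_j(\eta)\ge h\}\le\mathbb P\{K_j(\eta/2)\ge N_j(h)\}\le\Gamma_{\eta/2}\exp\big(-b_{\eta/2}N_j(h)\big).$$
This is summable by $(W_1)$ and Lemma 4(1). The Borel–Cantelli lemma, applied along a sequence $h\to0$, completes the proof. $\square$

The next theorem shows that neither condition can be weakened.

**Theorem 2.** *Let $H_1\ne\{0\}$ and $H_2$ be separable, and let $\{\alpha_n\}$ satisfy $(C_3)$.*

*(i) Suppose that $(W_1)$ fails. There is an admissible problem with two members, $S_\xi=I$ and constant $g$ for which, with probability one, (9) does not converge to $x^*$. This holds for all initial points and all other parameters satisfying $(C_1)$–$(C_6)$.*

*(ii) Suppose that $\dim H_1=\infty$ and $(W_2)$ fails. Take $\mu=\epsilon_n=\beta_n=0$, $\delta_n=\frac12$ and $\rho_n=2$. There are an admissible problem and initial points for which, with probability one, (9) does not converge strongly to $x^*$.*

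*(iii) Suppose in (ii) that, for some $h>0$, we have $\sum_je^{-cL_j(h)^2}=\infty$ for every $c>0$. Then the problem can be chosen so that every $I-S_\xi$ is demiclosed at zero.*

**Proof.** (i) Let $\pi$ be uniform on $\{0,1\}$ and let $u$ be a unit vector. Take $C_0=H_1$, $C_1=\{0\}$, $Q_\xi=H_2$, $S_\xi=I$, $g\equiv u$, and any fixed $A$. Then $\Omega=\{0\}$ and $x^*=0$.

Choose $h$ with $\sum_je^{-N_j(h)}=\infty$. Whenever $N_j(h)<\infty$, choose an interval $E_j\subset B_j$ with at most $N_j(h)$ elements and mass at least $h$. The events $\{\xi_n=0\text{ for all }n\in E_j\}$ are independent and have probabilities at least $2^{-N_j(h)}$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely.

Suppose that $q_n\to0$ on such a path. For large $n$ with $\xi_n=0$, we have $y_n=w_n$, and so
$$\langle q_{n+1}-q_n,u\rangle\ge\alpha_n(1-\|w_n\|)-\epsilon_n\ge\alpha_n/2.$$
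Then $\langle q_n,u\rangle$ increases by at least $h/2$ across infinitely many $E_j$. This contradicts $q_n\to0$.

(ii) By Lemma 4(1), there is $h>0$ such that $\sum_j2^{-3L_j^2}=\infty$, where $L_j=L_j(h)$. Put $p_j=\frac12$ and $J=\{j:2\le L_j<\infty\}$. Then
$$\sum_{j\in J}p_j^{3L_j^2}=\infty. \tag{16}$$

*Construction.* For $j\in J$, choose a set $E_j\subset B_j$ of mass at least $h$ that is a union of at most $L_j$ intervals, each with at most $L_j$ elements. For $n\in B_j$, define the angle
$$\omega_n=\max\{0,\,1-d(n,E_j)/L_j\}\quad\text{if }j\in J,\qquad\omega_n=0\quad\text{if }j\notin J.$$
For $j\in J$, at most $3L_j^2$ indices of $B_j$ have $\omega_n>0$. Consecutive angles in $B_j$ differ by at most $1/L_j$. Therefore
$$\sum_{n,\,n+1\in B_j}(\omega_{n+1}-\omega_n)^2\le6. \tag{17}$$

Take an orthonormal system $\hat e,u,e_0,e_1,\dots$ in $H_1$. Write each vector as $x+s\hat e$ with $x\perp\hat e$. Let $\pi$ be Lebesgue measure on $\Xi=(0,1)$. For $n\in B_j$, put $\nu_n=(\cos\omega_n)e_j+(\sin\omega_n)u$ and
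$$T_n^\xi x=\begin{cases}(1-\alpha_n)\langle x,\nu_n\rangle\nu_n,&\text{if }\omega_n=0\text{ or }\xi\le p_j,\\0,&\text{otherwise.}\end{cases}$$
The numbers $s_n=\prod_{i<n}(1-\alpha_i)$ are distinct, so the coordinate $s$ can record the index $n$. Define
$$S_\xi(x+s\hat e)=\begin{cases}2T_n^\xi x-x+s\hat e,&\text{if }s=s_n\text{ for some }n,\\-x+s\hat e,&\text{otherwise.}\end{cases}$$
Take $C_\xi=H_1$, $Q_\xi=H_2$, $g\equiv u$, and any fixed $A$.

*Admissibility.* The mapping $S_\xi$ is jointly Borel. Each $2T_n^\xi-I$ has norm at most one and no nonzero fixed vector. So $S_\xi$ is quasi-nonexpansive with $\mathrm{Fix}(S_\xi)=\mathbb R\hat e$. Hence $\Omega=\mathbb R\hat e$ and $x^*=0$.

To check $(A_2)$, let $x_k+t_k\hat e\rightharpoonup x+t\hat e$, and let $(I-S_\xi)(x_k+t_k\hat e)\to0$ in probability. We must show that $x=0$. After passing to a subsequence, one of the following cases holds.

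- For each $k$, either $t_k\notin\{s_n\}$, or $t_k=s_{n_k}$ with $\omega_{n_k}>0$. The residual then equals $2x_k$ with probability at least $\frac12$, so $x_k\to0$.
- We have $t_k=s_n$ for one fixed $n$. Since $\|x_k-T_n^\xi x_k\|\ge\alpha_n\|x_k\|$, again $x_k\to0$.
- We have $t_k=s_{n_k}$, with $n_k\to\infty$ and $\omega_{n_k}=0$. Then $T_{n_k}^\xi x_k$ is independent of $\xi$ and is a bounded multiple of $e_{j_k}$, where $j_k\to\infty$. Since $x_k-T_{n_k}^\xi x_k\to0$, we get $x_k\rightharpoonup0$.

*Failure of convergence.* Start from $q_0=q_1=\hat e$. By induction, $q_n=x_n+s_n\hat e$, where
$$x_1=0,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)T_n^{\xi_n}x_n.$$
Every $x_n$ is a nonnegative combination of $u$ and the vectors $e_j$. Thus $\zeta_n=\langle x_n,\nu_n\rangle\ge0$.

For $j\in J$, let $G_j$ be the event that $\xi_n\le p_j$ for every $n\in B_j$ with $\omega_n>0$. These events are independent, and $\mathbb P(G_j)\ge p_j^{3L_j^2}$. By (16), infinitely many of them occur almost surely. On $G_j$, for $n,n+1\in B_j$,
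$$\zeta_{n+1}=\alpha_n\sin\omega_{n+1}+(1-\alpha_n)^2\cos(\omega_{n+1}-\omega_n)\,\zeta_n. \tag{18}$$
If also $n\in E_j$, then $\omega_{n+1}\ge\frac12$, so $\sin\omega_{n+1}>\frac13$.

Take $j$ so large that $\bar\alpha_j\le\min\{\frac12,\frac h2\}$. We have $1-t\ge e^{-2t}$ on $[0,\frac12]$ and $\cos t\ge e^{-t^2}$ on $[-1,1]$. By (17) and $\alpha(B_j)<2$, the product of all the coefficients of $\zeta_n$ in (18) over the block is at least $e^{-14}$. At $n^*=\max B_j$ we therefore obtain
$$\|q_{n^*}-x^*\|\ge\zeta_{n^*}\ge\tfrac13e^{-14}\alpha(E_j\setminus\{n^*\})\ge\tfrac16e^{-14}h.$$
Almost surely, this happens for infinitely many $j$.

(iii) Use the given $h$. Choose $j_1<j_2<\cdots$ such that the sum of $2^{-3kL_j^2}$ over $j\in J\cap[j_k,j_{k+1})$ is at least one. Put $p_j=2^{-k}$ on $[j_k,j_{k+1})$, and $p_j=\frac12$ for $j<j_1$. Then (16) holds and $p_j\to0$, so the construction in (ii) applies.

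For a fixed $\xi>0$, we now have $T_n^\xi=0$ for all large $n$ with $\omega_n>0$. Consider a weakly convergent sequence whose residual under $S_\xi$ tends to zero. Along a subsequence, either the residual is $2x_k$, or the second or third case above occurs. In each case $x=0$, so $I-S_\xi$ is demiclosed at zero. $\square$

Theorems 1 and 2, together with Lemma 4, give the characterization.

**Corollary 1.** *Fix separable spaces $H_1\ne\{0\}$ and $H_2$, and weights satisfying $(C_3)$. Consider the statement that (9) converges strongly to $x^*$ almost surely for every admissible problem, all initial points, and all other parameters satisfying $(C_1)$–$(C_6)$.*

- *If $\dim H_1<\infty$, this statement is equivalent to $(W_1)$.*
- *If $\dim H_1=\infty$, it is equivalent to $(W_2)$.*
- *If $\{\alpha_n\}$ is nonincreasing, it is equivalent to $\alpha_n\log n\to0$ in every dimension. This equivalence remains true if every $I-S_\xi$ is required to be demiclosed at zero.*

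**Corollary 2.** *Let $H_1,H_2$ be any real Hilbert spaces, let $S$ be quasi-nonexpansive with $I-S$ demiclosed at zero, and let $g$ be a contraction. If $\mathrm{Fix}(S)\cap\mathrm{SFP}(C,Q)\ne\emptyset$ and $(C_1)$–$(C_6)$ hold, then (2) converges strongly to the solution of (4).*

**Proof.** Apply Theorem 1(i) with a one-point space $\Xi$. The iterates are deterministic. Separability and measurability were used only to define random variables and to discard a null set, so they are not needed here. $\square$

For $\beta_n=\delta_n=\frac12$, the values in Examples 1 and 3 of [7], Corollary 2 allows $\rho_n$ to lie in any compact subset of $(0,8)$. This is a partial answer to the question in [8].

**Remark 1.** The statement in [7] asks only that $\rho_n\in(0,4)$, but its proof uses $\liminf_n\rho_n(4-\rho_n)>0$ in passing from its (24) to its (27). Some lower restriction on $\rho_n$ is necessary. On $\mathbb R$, take $A=S=I$, $C=\mathbb R$, $Q=\{0\}$, $g\equiv1$, $\mu=0$, $q_1=1$ and $\rho_n=\alpha_n^2$. Then $1-q_{n+1}=(1-\alpha_n)(1-q_n)+O(\alpha_n^2)$, so $q_n\to1$, whereas $x^*=0$. Also, $\nabla f(w_n)=0$ does not imply that $w_n$ solves (4). This is why we continue the iteration in that case instead of stopping.

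## 4. Examples

The following examples are analytic; we report no numerical experiments.

**Example 1.** The weights $\alpha_n=(n+1)^{-t}$, with $0<t\le1$, give almost sure convergence for every admissible problem. They are not square-summable when $t\le\frac12$. The weights $\alpha_n=1/\log(n+2)$ always give mean-square convergence. For the two-member problem of Theorem 2(i), however, almost no sample path converges to $x^*$.

In the next two examples, we list the weights in consecutive groups of mass exactly one, so that the groups are the blocks. Each of $B_0,B_1,B_2$ consists of two weights equal to $\frac12$.

**Example 2** ($(W_2)$ is strictly weaker than (5))**.** For $j\ge3$, let $B_j$ consist of one weight $1/\log j$ and $j$ weights $(1-1/\log j)/j$. Then
$$m_j^*(L)\le\frac1{\log j}+\frac{L^2}j,$$
so $L_j(h)^2\ge hj/2$ for large $j$. Thus $(W_2)$ holds. On the other hand, $\sum_ne^{-1/\alpha_n}\ge\sum_{j\ge3}1/j=\infty$.

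**Example 3** (The dimension matters)**.** For $j\ge3$, put $k_j=\lceil(\log j)^{1/3}\rceil$. Let $B_j$ consist of $k_j$ copies of the following pattern: one weight $1/(2k_j)$, followed by $j$ weights $1/(2jk_j)$.

An interval in $B_j$ with at most $j$ elements has mass at most $1/k_j$. Hence $N_j(h)>j$ for large $j$, and $(W_1)$ holds. The $k_j$ large weights have total mass $\frac12$, so $L_j(\frac12)\le k_j$. Therefore $\sum_je^{-cL_j(1/2)^2}=\infty$ for every $c>0$.

These weights give almost sure convergence for every finite-dimensional admissible problem. By Theorem 2(iii), they fail for an infinite-dimensional problem in which every $I-S_\xi$ is demiclosed at zero.

**Example 4** (An unbounded operator)**.** Let $A:D(A)\subset H_1\to H_2$ be a closed, densely defined operator between separable spaces. Let $Q$ be nonempty, bounded, closed and convex, with support function $\sigma_Q$. Choose a sequence $\{v_k\}$ that is dense in $D(A^*)$ for the graph norm. Give each $k\in\mathbb N$ positive probability, and use the scalar constraints
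$$A_kx=\langle x,A^*v_k\rangle,\qquad Q_k=(-\infty,\sigma_Q(v_k)].$$
If $x$ satisfies all of them, then $\langle x,A^*y\rangle\le\sigma_Q(y)$ for every $y\in D(A^*)$. Since $Q$ is bounded, it follows that $x\in D(A^{**})=D(A)$. By density and separation, $Ax\in Q$. The converse is immediate.

Take $C_k=C$ and $S_k=S$, where $S$ is Borel and quasi-nonexpansive, with $I-S$ demiclosed at zero. Then
$$\Omega=\{x\in C\cap\mathrm{Fix}(S)\cap D(A):Ax\in Q\}.$$
If this set is nonempty, Theorem 1 applies. Each step uses a single vector $A^*v_k$, and no resolvent of $A^*A$ is required.

## 5. Conclusions

We have extended the theorem of [7] to consistent measurable families of split feasibility and fixed-point constraints that are sampled independently and are demiclosed in probability. Conditions $(C_1)$–$(C_6)$ give mean-square convergence. Almost sure convergence on the whole class is characterized by $(W_1)$ in finite dimension and by $(W_2)$ in infinite dimension.

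We do not claim that the step range $(C_6)$ is optimal. We also leave one case open: infinite dimension, nonmonotone weights, and the smaller class in which every $I-S_\xi$ is demiclosed. There $(W_2)$ is sufficient and $(W_1)$ is necessary but not sufficient, and we have not determined the exact condition.
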